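\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ut}{{\underline t}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hY}{\widehat Y}
\newcommand{\hZ}{\widehat Z}

\begin{document}
\title{\textbf{The Deep BSDE Method beyond Lipschitz Generators:\\ an Osgood Threshold and Optimal Error Estimates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Deep BSDE method solves a semilinear parabolic equation by minimizing a terminal mismatch. Zheng, Yue, Xia and Li stated convergence theorems for two non-Lipschitz cases, the Allen--Cahn equation and the quadratic Hamilton--Jacobi--Bellman (HJB) equation. We correct and strengthen this theory.

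For one-sided Lipschitz reaction terms $f(y)$ of power-logarithmic growth, the minimal loss is $O(h)$ if $\int^\infty dy/(1+|f|)$ diverges. If the integral converges, the minimal loss tends to the variance of the terminal value. In particular, for the Allen--Cahn equation the global minimizers converge to an explicit and in general wrong number, however expressive the networks are.

We then show that a cutoff of the generator in $y$ alone gives convergence for a class containing both equations, with bounded Lipschitz terminal data and possibly degenerate, unbounded diffusion. Loss and error bound each other, the squared discretization error has the optimal order $h$ instead of $h^{1/2}$, and there is no truncation remainder. The mean-square loss suffices for the two model equations and for bounded diffusions. An $L^p$ loss gives the same order for the whole class.
\end{abstract}

\section{Introduction}

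Many problems in phase separation, stochastic control and finance lead to a semilinear parabolic partial differential equation (PDE)
\begin{equation}\label{pde}
\left\{\begin{aligned}
&\partial_tu+\tfrac12\operatorname{Tr}(\sigma\sigma^TD_x^2u)+\mu\cdot\nabla_xu+f(t,x,u,\sigma^T\nabla_xu)=0&&\text{on }[0,T)\times\R^d,\\
&u(T,\cdot)=g .
\end{aligned}\right.
\end{equation}
Grid methods are too expensive when $d$ is large. The Deep BSDE method of E, Han and Jentzen \cite{EHJ,HJE} runs the associated backward stochastic differential equation (BSDE) forward in time with step $h$. It trains the initial value and a family of networks so that the terminal condition is matched in mean square.

A convergence proof for this method has two halves. The a posteriori estimate says that a small loss forces a small error. The a priori estimate says that the loss can be made small. For Lipschitz generators both were proved by Han and Long \cite{HL}, and two-sided residual estimates for BSDEs go back to Bender and Steiner \cite{BS}. Later work treats mean-field equations \cite{RSZ}, non-Lipschitz diffusion coefficients \cite{JL} and coupling through $Z$ \cite{BF,NHO}. Failure of the method was observed numerically for a strongly coupled system in \cite{AAO}.

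Two of the original test problems have non-Lipschitz generators: the Allen--Cahn equation, with $f=y-y^3$, and the HJB equation, with $f=-\frac12|z|^2$. They are the subject of the work closest to ours, by Zheng, Yue, Xia and Li \cite{ZYXL}. Their Theorem 2 asserts both halves for the Allen--Cahn equation. Their Theorem 5 bounds the mean-square error of $Y$ for the HJB equation by a constant times
\[
h^{1/2}+\text{loss}+\text{a negative power of }B .
\]
Here the networks are uniformly bounded, $B$ is a truncation level for $z$, and the constant produced by the proof grows exponentially in $B^2$.

\paragraph{Main contributions.}
We determine how fast a reaction term may grow before the method fails, and we prove optimal estimates for a simple modification that covers both equations.
\begin{enumerate}
\item \textbf{A growth threshold for the original method.}
If $\int^\infty dy/(1+|f(y)|)<\infty$, the minimal loss tends to $\Var g(X_T)$ and the learned gradients tend to zero (Theorem \ref{th:collapse}). Thus the a priori half of \cite[Theorem 2]{ZYXL} is false. Under slower growth both halves hold (Theorem \ref{th:slow}). The two results give an exact dichotomy on the whole scale of powers and iterated logarithms.

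\item \textbf{Optimal two-sided estimates after a cutoff.}
We replace $f$ by $\chi(y)f$, where $\chi=1$ on an explicit interval containing the range of $u$. This does not change the solution. For generators with quadratic growth in $z$ and arbitrary dissipative growth in $y$, loss and error are then equivalent up to $O(\sqrt h)$ (Theorem \ref{th:main}). Compared with \cite[Theorem 5]{ZYXL}, the squared error has order $h$, the error of $Z$ is included, and $B$ disappears. The a posteriori half needs no bound on the networks. Neither half needs ellipticity or a bounded exact $Z$.
\end{enumerate}

Several ideas come from earlier work. Hutzenthaler, Jentzen and Kloeden \cite{HJK} discovered that rare events make the moments of Euler's scheme explode under superlinear drift. We use their mechanism in a setting where an optimizer chooses the noise coefficient, and we identify what it chooses. For backward schemes with polynomial drivers, instability of explicit steps and stability of implicit steps were studied in \cite{LRS}. Our quadratic analysis uses exponential test functions as in \cite{Kob} and the BMO methods of \cite{BC,DT,IdR}. With such methods, Chassagneux and Richou \cite{CR} obtained every order below $1/2$ for a backward scheme truncated in $z$. Bahlali, Eddahbi and Ouknine \cite{BEO} showed that quadratic BSDEs admit an $L^2$ theory when the coefficient of $|z|^2$ is integrable in $y$, which suggests our cutoff.

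\paragraph{Outline of the article.}
Section \ref{s2} defines the schemes, Section \ref{s3} states the results, and Section \ref{s4} concludes. Appendix A contains the assumptions and preliminary estimates. Appendices B--D contain the remaining proofs.

\section{Deep BSDE Method}\label{s2}

\subsection{Forward Backward Stochastic Differential Equation}

Let $W$ be a $d$-dimensional Brownian motion with completed filtration $(\F_t)$. Equation \eqref{pde} corresponds to the system
\begin{equation}\label{fbsde}
\begin{aligned}
X_t&=\xi+\int_0^t\mu(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,\\
Y_t&=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s ,
\end{aligned}
\end{equation}
with $\xi\in\R^d$. We always take the solution with bounded $Y$, and $u(0,\xi)$ means $Y_0$. We write $\E_\tau=\E[\,\cdot\mid\F_\tau]$ for a stopping time $\tau$, $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and
\[
\|z\|_{H^p}=\Big\|\Big(\int_0^T|z_t|^2dt\Big)^{1/2}\Big\|_p,\qquad
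\|z\|_{\BMO}^2=\sup_\tau\Big\|\E_\tau\int_\tau^T|z_t|^2dt\Big\|_\infty .
\]

\subsection{The Plain Scheme and the Cutoff Scheme}

Let $h=T/N$, $t_n=nh$, $\E_n=\E_{t_n}$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. Put $\ut=t_n$ for $t\in[t_n,t_{n+1})$. A \emph{control} $\theta$ consists of a number $\theta_0$ and $\F_{t_n}$-measurable random vectors $Z_n^\pi\in\R^d$, $0\le n<N$. It is a \emph{feedback control} if $Z_n^\pi=\phi_n(X_n^\pi)$ with Borel functions $\phi_n$. Networks produce feedback controls; we absorb the factor $\sigma^T$ into $\phi_n$. Starting from $X_0^\pi=\xi$ and $Y_0^\pi=\theta_0$, set
\begin{equation}\label{scheme}
\begin{aligned}
X_{n+1}^\pi&=X_n^\pi+\mu(t_n,X_n^\pi)h+\sigma(t_n,X_n^\pi)\Delta W_n,\\
Y_{n+1}^\pi&=Y_n^\pi-h\,\chi(Y_n^\pi)f_n+Z_n^\pi\cdot\Delta W_n,\qquad f_n=f(t_n,X_n^\pi,Y_n^\pi,Z_n^\pi).
\end{aligned}
\end{equation}
The \emph{plain scheme} of \cite{EHJ,ZYXL} has $\chi\equiv1$. In the \emph{cutoff scheme}, $\chi:\R\to[0,1]$ is any Borel function, for instance a smooth one, such that
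\begin{equation}\label{R}
\chi=1\text{ on }[-R,R],\qquad\chi=0\text{ outside }[-R-1,R+1],\qquad R\ge2+e^{2KT}(1+K+2KT).
\end{equation}
Here $K$ is the constant in the assumptions of Appendix A.

For $t\in[t_n,t_{n+1})$ put $X^\pi_\ut=X_n^\pi$, $\hZ_t=Z_n^\pi$ and
\[
\hY_t=Y_n^\pi-(t-t_n)\chi(Y_n^\pi)f_n+Z_n^\pi\cdot(W_t-W_{t_n}),
\]
with $\hY_T=Y_N^\pi$. Let $\delta Y=\hY-Y$, $\delta Z=\hZ-Z$ and $\zeta=Y_N^\pi-g(X_N^\pi)$. We define the loss, the error, and the error of the control by
\[
\ell_p=\|\zeta\|_p,\qquad e_p=\max_{n\le N}\|\delta Y_{t_n}\|_p+\|\delta Z\|_{H^p},\qquad d_p=|\theta_0-Y_0|+\|\delta Z\|_{H^p}\le e_p .
\]
The usual objective is $\ell_2^2$. Constants $C$ may depend on the data, including $d$, and on $R$ and $p$. They never depend on $N$ or on the control. All estimates are for $h\le h_0$, where $h_0>0$ depends only on the data and $R$.

\section{Convergence of the Deep BSDE Method}\label{s3}

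\subsection{Lipschitz Generators and the Approximation Target}

For Lipschitz generators, the estimates of \cite{BS,HL} are of the form
\begin{equation}\label{lip}
e_2\le C(\sqrt h+\ell_2),\qquad\ell_2\le C(\sqrt h+d_2).
\end{equation}
They give convergence as soon as some feedback control is close to $Z$. Such a control also exists in our setting. The next lemma is an $L^p$ variant of the path regularity theorems of \cite{IdR,Zha}, and is proved in Appendix A.

\begin{lemma}[Approximation target]\label{le:target}
Under Assumptions \ref{as:data} and \ref{as:gen}, system \eqref{fbsde} has a unique solution with bounded $Y$. It satisfies
\[
1+|Y_t|\le(1+K)e^{KT},\qquad\|Z\|_{\BMO}\le C,\qquad|Z_t|\le C|\sigma(t,X_t)|\quad\text{a.e.}
\]
For every $N$ there are Borel functions $z_n$ with $|z_n|\le h^{-1/2}$ such that the process $Z_t^*=z_n(X_n^\pi)$, $t\in[t_n,t_{n+1})$, satisfies
\[
\|Z^*\|_{\BMO}\le C,\qquad\|Z-Z^*\|_{H^p}\le C\sqrt h\quad\text{for every }p\ge2 .
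\]
\end{lemma}

\subsection{Convergence Analysis for Allen--Cahn Type Equations}

In this subsection $f=f(y)$ is locally Lipschitz and one-sided Lipschitz (Assumption \ref{as:reac}), and we use the plain scheme. The first half of \eqref{lip} holds whatever the growth of $f$.

\begin{lemma}[A posteriori estimate]\label{le:post}
Under Assumptions \ref{as:data} and \ref{as:reac}, every control in the plain scheme satisfies $e_2\le C(\sqrt h+\ell_2)$.
\end{lemma}

The second half can fail. Let $S_t(a)$ solve $\dot y=f(y)$, $y(0)=a$. This solution exists for all $t\ge0$ by Assumption \ref{as:reac}.

\begin{theorem}[Collapse of the plain scheme]\label{th:collapse}
Let Assumptions \ref{as:data} and \ref{as:reac} hold, and suppose that
\begin{equation}\label{osgood}
\int_0^\infty\frac{dy}{1+|f(y)|}<\infty\qquad\text{or}\qquad\int_{-\infty}^0\frac{dy}{1+|f(y)|}<\infty .
\end{equation}
For each $N$, let $\mathcal C_N$ be any set of controls that contains all those with $\hZ\equiv0$. Then
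\[
\lim_{N\to\infty}\ \inf_{\mathcal C_N}\ell_2^2=\Var g(X_T).
\]
Every sequence of controls in $\mathcal C_N$ with $\ell_2^2-\inf_{\mathcal C_N}\ell_2^2\to0$ satisfies
\[
\theta_0\to S_T\big(\E g(X_T)\big),\qquad\|\hZ\|_{H^2}\to0 .
\]
\end{theorem}

The theorem covers feedforward networks and the XNet architecture of \cite{ZYXL}, of any size. It also covers controls that observe $Y_n^\pi$ or the whole past. Under \eqref{osgood}, a noise coefficient of fixed size can trigger, with probability at least $e^{-cN}$, a growth of $Y^\pi$ that exceeds every exponential in $N$. A control with bounded loss must therefore switch the noise off until just before $T$, when it is too late to follow $g(X_T)$. Lemma \ref{le:post} and Theorem \ref{th:collapse} are proved in Appendix B.

\begin{corollary}[Wrong limit for the Allen--Cahn equation]\label{co:AC}
Let $f(y)=y-y^3$, let Assumption \ref{as:data} hold, and put $a=\E g(X_T)$. The asymptotic minimizers in Theorem \ref{th:collapse} satisfy
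\[
\theta_0\to\frac{a\,e^T}{\sqrt{1+a^2(e^{2T}-1)}} .
\]
If $g\ge0$ and $\Var g(X_T)>0$, this limit is strictly larger than $u(0,\xi)$.
\end{corollary}

\begin{proof}
The displayed number is $S_T(a)$. If $g\ge0$, then $Y\ge0$ by comparison. The function $m(s)=\E Y_{T-s}$ satisfies $m(0)=a$ and $m'=f(m)-j$, where $j(s)=\E Y_{T-s}^3-m(s)^3$ is continuous. Jensen's inequality gives $j\ge0$ and $j(0)>0$. Hence $D(s)=S_s(a)-m(s)$ solves $D'=cD+j$, $D(0)=0$, with a bounded function $c$. It follows that $D(T)>0$.
\end{proof}

\begin{remark}
The corollary applies to the benchmark $\mu=0$, $\sigma=\sqrt2I$, $g(x)=(2+0.4|x|^2)^{-1}$ of \cite{EHJ,ZYXL}. For sufficiently rich networks, the second inequality of \cite[Theorem 2]{ZYXL} would give $\inf\ell_2^2=O(h)$, so that inequality is false. The argument given there derives a Lipschitz constant from a moment bound on the exact solution. Such a bound does not control the numerical solution.
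\end{remark}

\begin{remark}
The method can even select the wrong phase. Take $\mu=0$, and let $\sigma=\sigma(t)\not\equiv0$ vanish for $t\ge\varepsilon$. Choose $|g|\le1$ with $\E g(X_\varepsilon)>0$ and $\PP(g(X_\varepsilon)<0)\ge1-\varepsilon$. Then $|Y|\le1$, $Y_\varepsilon=S_{T-\varepsilon}(g(X_\varepsilon))$ and $|Y_0-\E Y_\varepsilon|\le\varepsilon$. For large $T$ we get $u(0,\xi)\le-1+4\varepsilon$, whereas $\lim\theta_0\ge1-\varepsilon$.
\end{remark}

Superlinear growth alone does not cause this failure. The following converse is proved in Appendix C.

\begin{theorem}[Convergence of the plain scheme]\label{th:slow}
Let Assumptions \ref{as:data} and \ref{as:reac} hold. Put $\varphi(r)=1+\max_{|y|\le r}|f(y)|$, and suppose that
\begin{equation}\label{slow}
\liminf_{r\to\infty}\int_r^{\exp\sqrt r}\frac{dy}{\varphi(y)}>T .
\end{equation}
Then all controls with $|\theta_0|+\|\hZ\|_{\BMO}\le B$ satisfy $\ell_2\le C_B(\sqrt h+d_2)$. In particular, the infimum of $\ell_2^2$ over feedback controls is $O(h)$, and controls within $O(h)$ of this infimum have $e_2=O(\sqrt h)$.
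\end{theorem}

\begin{corollary}[Osgood threshold]\label{co:thr}
Let Assumptions \ref{as:data} and \ref{as:reac} hold. Write $\log_k$ for the $k$-fold logarithm. Suppose that, for some $k\ge1$ and real $\alpha_0,\dots,\alpha_k$,
\[
|f(y)|\asymp|y|^{\alpha_0}(\log|y|)^{\alpha_1}\cdots(\log_k|y|)^{\alpha_k}\qquad\text{as }|y|\to\infty .
\]
If $\int_0^\infty dy/(1+|f|)=\infty$, the infimum of $\ell_2^2$ over feedback controls is $O(h)$. Otherwise it tends to $\Var g(X_T)$.
\end{corollary}

\begin{proof}
If the integral diverges, Bertrand's test gives $\varphi(y)\le Cy\log y\cdots\log_ky$ for large $y$. The integral in \eqref{slow} is then at least $C^{-1}(\log_k\sqrt r-\log_{k+1}r)$, which tends to infinity. So Theorem \ref{th:slow} applies. In the other case Theorem \ref{th:collapse} applies.
\end{proof}

For example, for $f(y)=-y\log^\alpha(e+y^2)$ the plain scheme converges when $0\le\alpha\le1$ and collapses when $\alpha>1$.

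\subsection{Convergence Analysis for HJB Type and Mixed Equations}

We now use the cutoff scheme under Assumption \ref{as:gen}. This assumption includes every reaction term above, the quadratic generators of \cite{ZYXL}, and sums such as $y-y^3-\frac12|z|^2$. The analysis is organized around the exit time and exit event
\begin{equation}\label{tau}
\tau=\inf\{t:|\hY_t|\ge R\}\wedge T,\qquad A=\{\tau<T\}.
\end{equation}
Before $\tau$, the boundedness of $\hY$ forces a BMO bound on $\hZ$, whatever the control. The following lemma shows that the loss accounts for everything that happens after $\tau$.

\begin{lemma}[The loss controls exits]\label{le:exit}
Under Assumptions \ref{as:data} and \ref{as:gen}, every control in the cutoff scheme satisfies, for every $p\ge2$,
\[
\PP(A)^{1/p}+\max_n\|\one_A\,\delta Y_{t_n}\|_p+\|\one_{(\tau,T]}\,\delta Z\|_{H^p}\le C\ell_p .
\]
\end{lemma}

\begin{theorem}[Optimal two-sided estimates]\label{th:main}
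Let Assumptions \ref{as:data} and \ref{as:gen} hold. There is $p_0\ge2$, depending only on the data and $R$, such that every control in the cutoff scheme satisfies the following.
\begin{enumerate}
\item[(i)] For every $p\ge p_0$,
\begin{equation}\label{post}
e_p\le C(\sqrt h+\ell_p).
\end{equation}
\item[(ii)] Estimate \eqref{post} also holds for $p=2$ if $\sigma$ is bounded, or if $f=f^0(t,x,y)-\frac\kappa2|z|^2$ with $\kappa\in\R$. That is,
\[
\max_n\E|Y_{t_n}-Y_n^\pi|^2+\sum_n\E\int_{t_n}^{t_{n+1}}|Z_t-Z_n^\pi|^2dt\le C\big(h+\E|g(X_N^\pi)-Y_N^\pi|^2\big).
\]
\item[(iii)] In all cases, $e_2\le C(\sqrt h+\ell_2+\ell_2^{2/p_0})$.
\item[(iv)] For every $p\ge2$,
\[
\ell_p\le C\Big(\sqrt h+d_p+\big\|\max_n(h|Z_n^\pi|^2-1)^+\big\|_p\Big).
\]
In particular, the feedback control $(Y_0,Z^*)$ has $\ell_p\le C\sqrt h$.
\end{enumerate}
\end{theorem}

Part (iv) is proved in Appendix C. Lemma \ref{le:exit} and parts (i)--(iii) are proved in Appendix D.

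\begin{remark}
Part (ii) covers both model equations of \cite{ZYXL}, with arbitrary Lipschitz $\mu$ and $\sigma$. If a bound on $Z$ is known, one can truncate $f$ in both $y$ and $z$ and apply \cite{HL}. Theorem \ref{th:main} needs no such bound, and it applies when $Z$ is unbounded.
\end{remark}

\begin{remark}
The order $\sqrt h$ for $e_p$ cannot be improved. Take $d=1$, $X=W$, $f=0$ and $g=\sin$. Then $Z_t=e^{-(T-t)/2}\cos W_t$ is a martingale, so every control has $e_p^2\ge\E\int_0^T|Z_t-Z_\ut|^2dt\ge ch$.
\end{remark}

\subsection{Approximation, Optimization and Sampling Errors}

\begin{corollary}[Total error]\label{co:total}
Let Assumptions \ref{as:data} and \ref{as:gen} hold, and let $p$ be as in part (i) or (ii) of Theorem \ref{th:main}. Let $\mathcal C_N$ consist of all $\theta_0\in\R$ together with a class of networks whose outputs lie in the ball of radius $h^{-1/2}$. If a control has $\ell_p\le\inf_{\mathcal C_N}\ell_p+\eta$ in the cutoff scheme, then
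\[
e_p\le C\Big(\sqrt h+\eta+\inf_{\mathcal C_N}\|\hZ-Z^*\|_{H^p}\Big).
\]
\end{corollary}

\begin{proof}
Bound the infimum of $\ell_p$ by Theorem \ref{th:main}(iv) with $\theta_0=Y_0$ and by Lemma \ref{le:target}. Then apply \eqref{post}.
\end{proof}

Projecting a network onto the ball does not increase its distance from $z_n$. The last term can therefore be made smaller than $\sqrt h$ with any architecture that is dense in $L^p$ of the laws of the $X_n^\pi$.

\begin{remark}
Theorem \ref{th:collapse} concerns the expected loss, as do the theorems of \cite{HL,ZYXL}. It is compatible with the successful experiments in \cite{EHJ,ZYXL}. The plain and cutoff schemes coincide outside $A$. For the control $(Y_0,Z^*)$, Lemma \ref{le:exit} and Theorem \ref{th:main}(iv) give $\PP(A)\le C_ph^{p/2}$ for every $p$. At this control, the two empirical losses on $M$ paths agree with probability at least $1-C_pMh^{p/2}$. A sample of polynomial size in $N$ is thus unlikely to contain a path responsible for the collapse.
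\end{remark}

\section{Conclusion}\label{s4}

On the power-logarithmic scale, Osgood's integral decides whether the plain Deep BSDE method converges, and the Allen--Cahn equation lies on the side of failure. A cutoff in $y$ gives estimates of optimal order for Allen--Cahn, HJB and mixed generators together.

The results have limits. We assume that $g$ is bounded, and we do not track the dependence of constants on $d$. Conditions \eqref{osgood} and \eqref{slow} do not exhaust all growth rates outside the scale of Corollary \ref{co:thr}. For a general quadratic generator with unbounded $\sigma$, we obtain the optimal order with an $L^p$ loss, but only the H\"older estimate (iii) with the mean-square loss. We do not analyze the training algorithm.

\appendix
\section*{Appendix A: Assumptions and Preliminary Estimates}

Fix $K\ge1$.

\begin{assumption}[Forward coefficients and terminal data]\label{as:data}
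The function $g$ is $K$-Lipschitz, $|g|\le K$, and
\[
|\mu(t,x)-\mu(t',x')|+|\sigma(t,x)-\sigma(t',x')|\le K\big(|t-t'|^{1/2}+|x-x'|\big).
\]
\end{assumption}

Boundedness of $g$ is not listed in \cite{ZYXL}, but it is a standing hypothesis in \cite{IdR}, whose truncation theorem is used there.

\begin{assumption}[General generators]\label{as:gen}
We have $|f(t,x,0,0)|\le K$ and
\[
y\,f(t,x,y,0)\le K|y|(1+|y|),\qquad|f(t,x,y,z)-f(t,x,y,z')|\le K(1+|z|+|z'|)|z-z'| .
\]
For each $r$ there is $K_r$ such that, for $|y|,|y'|\le r$,
\[
|f(t,x,y,z)-f(t',x',y',z)|\le K_r\Big(|y-y'|+(1+|z|^2)\big(|t-t'|^{1/2}+|x-x'|\big)\Big).
\]
\end{assumption}

\begin{assumption}[Reaction terms]\label{as:reac}
The generator $f=f(y)$ is locally Lipschitz, $|f(0)|\le K$, and $(f(y)-f(y'))(y-y')\le K|y-y'|^2$.
\end{assumption}

Assumption \ref{as:reac} implies Assumption \ref{as:gen}. Besides the inequalities of Doob and Burkholder--Davis--Gundy (BDG), we use the following standard facts.

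\begin{enumerate}
\item[(F1)] The variable $\sup_t|X_t|$ has all moments, and $\sup_{t<T}\|X_t-X^\pi_\ut\|_p+\|X_T-X_N^\pi\|_p\le C\sqrt h$.

\item[(F2)] Let $\|\beta\|_{\BMO}\le B$. There is $c=c(B)>0$ such that, for all stopping times $\tau$ and all $p\ge1$,
\[
\E_\tau\Big(\int_\tau^T|\beta|^2dt\Big)^p\le C,\qquad\E_\tau\exp\Big(c\sup_{t\ge\tau}\Big|\int_\tau^t\beta\cdot dW\Big|\Big)\le C .
\]
The stochastic exponential $D$ of $\int\beta\cdot dW$ is a martingale with $\E_\tau(D_T/D_\tau)^q\le C$ for some $q=q(B)>1$; see \cite{Kaz}. Also $\|\int_0^T|\beta||z|\,dt\|_p\le C\|z\|_{H^p}$ for progressive $z$ \cite[Lemma 1.6]{DT}. These constants depend only on $B$ and $p$.

\item[(F3)] If $a_k\ge0$ is adapted and $\E_n\sum_{k\ge n}a_k\le\E_n\eta$ for all $n$, then $\|\sum_ka_k\|_q\le q\|\eta\|_q$ for $q\ge1$ \cite{Gar}.

\item[(F4)] Put $(\Pi z)_t=h^{-1}\E_n\int_{t_n}^{t_{n+1}}z_s\,ds$ on $[t_n,t_{n+1})$. Then $\|\Pi z\|_{H^p}\le C\|z\|_{H^p}$ for $1<p<\infty$. This follows from Stein's inequality $\|(\sum|\E_n\eta_n|^2)^{1/2}\|_p\le C\|(\sum|\eta_n|^2)^{1/2}\|_p$ \cite{Ste}.
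\end{enumerate}

The next lemma collects three estimates of a standard type. Part (c) follows the argument of \cite{BC}.

\begin{lemma}\label{le:tools}
Let $dy_t=-\Delta_t\,dt+z_t\cdot dW_t$ on $[0,T]$, and let $B\ge1$.
\begin{enumerate}
\item[(a)] For $p\ge2$, $\|(y_t-y_\ut)_t\|_{H^p}\le C\sqrt h\,\big(\|\int_0^T|\Delta|\,dt\|_p+\|z\|_{H^p}\big)$.
\item[(b)] If $|y|\le B$ and $|\Delta|\le B(1+|z|^2)$, then $\|z\|_{\BMO}\le C(B,T)$.
\item[(c)] Suppose that $|\Delta|\le B|y|+\beta|z|+r$, where $\beta,r\ge0$ and $\|\beta\|_{\BMO}\le B$. Suppose also that $y^*=\sup_t|y_t|$ and $\int_0^T|z|^2dt$ have all moments. Put $\eta_t=|y_T|+\int_t^Tr\,ds$. There is $p_0=p_0(B)\ge2$ such that, for $p\ge p_0$,
\[
|y_t|\le C(\E_t\eta_t^p)^{1/p},\qquad\|y^*\|_p+\|z\|_{H^p}\le C\|\eta_0\|_p,\qquad C=C(B,T,p).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\int_0^T|y_t-y_\ut|^2dt=\int_0^h\sum_n|y_{t_n+s}-y_{t_n}|^2ds$. For fixed $s$, the squared drift increments sum to at most $(\int|\Delta|\,dt)^2$. By Burkholder's inequality, the sum of the squared martingale increments has $L^{p/2}$ norm at most $C\|z\|_{H^p}^2$. Minkowski's inequality in $s$ gives the claim.

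(b) The drift of $e^{4By}$ is at least $4B^2e^{4By}(|z|^2-1)$. Localize and take conditional expectations.

(c) Write $\Delta=\alpha y+b\cdot z+r'$ with $|\alpha|\le B$, $|b|\le\beta$ and $|r'|\le r$. Let $\mathbb Q$ have as density the stochastic exponential of $\int b\cdot dW$. Then $|y_t|\le e^{BT}\E_t^{\mathbb Q}\eta_t$. By (F2) and H\"older's inequality, this is at most $C(\E_t\eta_t^{p_1})^{1/p_1}$ for some $p_1=p_1(B)>1$. Set $p_0=p_1+1$. The first bound follows, and Doob's inequality gives $\|y^*\|_p\le C\|\eta_0\|_p$. It\^o's formula for $y^2$ yields
\[
\int_0^T|z|^2dt\le C(y^*)^2+2y^*\eta_0+2y^*\int_0^T\beta|z|\,dt+2\Big|\int_0^Tyz\cdot dW\Big| .
\]
Taking $L^{p/2}$ norms and using (F2) and BDG gives $\|z\|_{H^p}^2\le C\|\eta_0\|_p^2+C\|\eta_0\|_p\|z\|_{H^p}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:target}]
\emph{Step 1: existence.} In this proof, replace the argument $y$ of $f$ by its projection onto $[-R,R]$, with $R$ as in \eqref{R}. The resulting BSDE has a bounded solution \cite{Kob}, and $Z\in\BMO$ by Lemma \ref{le:tools}(b). Remove $f(t,X,Y,Z)-f(t,X,Y,0)$ by a change of measure, as in the proof of (c). Tanaka's formula gives
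\[
1+|Y_t|\le1+K+K\,\E_t^{\mathbb Q}\int_t^T(1+|Y_s|)\,ds .
\]
Hence $1+|Y|\le(1+K)e^{KT}$, and the projection is inactive. Uniqueness among bounded solutions follows from Lemma \ref{le:tools}(b),(c).

\emph{Step 2: regularity.} We claim that
\begin{equation}\label{reg}
|Z_t|\le C|\sigma(t,X_t)|,\qquad\|Z-\Pi Z\|_{H^p}\le C\sqrt h .
\end{equation}
Suppose first that $f$ and $g$ are continuously differentiable in the space variables, that $\mu$ and $\sigma$ have Lipschitz spatial derivatives, and that $\sigma\sigma^T$ is uniformly elliptic. The matrix $\sigma$ may be rectangular. By \cite[Theorems 2.8 and 2.9]{IdR}, the solution is differentiable in $\xi$, the pair $(\nabla Y,\nabla Z)$ solves the differentiated BSDE and has all moments, and
\[
Z_t=\sigma(t,X_t)^TP_t,\qquad P_t^T=\nabla Y_t(\nabla X_t)^{-1}.
\]
Lemma \ref{le:tools}(c) applies to each component of $\nabla Y$, with $\beta=C(1+|Z|)$ and $r=C(1+|Z|^2)|\nabla X|$. It gives $\|\sup|\nabla Y|\|_p+\|\nabla Z\|_{H^p}\le C$. Its pointwise bound, applied to $s\mapsto\nabla Y_s(\nabla X_t)^{-1}$ on $[t,T]$, gives
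\[
|P_t|^p\le C\,\E_t\Big[\sup_{s\ge t}|\nabla X_s(\nabla X_t)^{-1}|^p\Big(1+\int_t^T|Z|^2ds\Big)^p\Big]\le C .
\]
The process $(\nabla X)^{-1}$ solves a linear equation with bounded coefficients. By the product rule, the total variation of the drift of $P$ and the quadratic variation of $P$ are therefore bounded in every $L^p$. Lemma \ref{le:tools}(a) gives $\|(P_t-P_\ut)_t\|_{H^p}\le C\sqrt h$ for every $p$. By H\"older's inequality and Assumption \ref{as:data}, the same bound holds for $Z_t-Z_\ut$. Since $\Pi$ fixes the process $Z_\ut$, (F4) proves \eqref{reg}. The constants involve neither the additional smoothness nor the ellipticity constant.

In general, mollify $\mu,\sigma,g,f$ in the space variables at scale $\varepsilon$. Add $\varepsilon\,dW'$ to the forward equation, where $W'$ is an independent $d$-dimensional Brownian motion, and let the generator ignore the new components of $z$. The resulting solutions have uniform bounds on $Y^\varepsilon$ and $\|Z^\varepsilon\|_{\BMO}$. Lemma \ref{le:tools}(c), with $r=C(1+|Z|^2)(\varepsilon+|X^\varepsilon-X|)$, shows that $Z^\varepsilon\to(Z,0)$ in every $H^p$. Both bounds in \eqref{reg} pass to the limit.

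By \eqref{reg}, (F1) and Lemma \ref{le:tools}(a), the residual
\begin{equation}\label{rho}
\rho_t=(1+|Z_t|^2)\big(\sqrt h+|X_t-X^\pi_\ut|\big)+|Y_t-Y_\ut|\qquad\text{satisfies}\qquad\|\rho\|_{H^p}\le C\sqrt h .
\end{equation}

\emph{Step 3: the feedback.} Let $(Y^e,Z^e)$ be the bounded solution of the BSDE with terminal value $g(X_N^\pi)$ and generator $f(\ut,X^\pi_\ut,y,z)$. It exists and is unique as in Step 1. Lemma \ref{le:tools}(b),(c) and \eqref{rho} give $\|Z^e\|_{\BMO}\le C$ and $\|Z-Z^e\|_{H^p}\le C\sqrt h$. Hence $\|Z-\Pi Z^e\|_{H^p}\le C\sqrt h$ by \eqref{reg} and (F4). Jensen's inequality gives $\|\Pi Z^e\|_{\BMO}^2\le2\|Z^e\|_{\BMO}^2$.

On $[t_n,T]$, this BSDE can be solved in the filtration generated by $X_n^\pi$ and the increments of $W$ after $t_n$. By uniqueness and independence, $(\Pi Z^e)_{t_n}$ is a Borel function of $X_n^\pi$. Let $z_n$ be the projection of this function onto the ball of radius $h^{-1/2}$. Then $|Z^*|\le|\Pi Z^e|$ and $|Z-Z^*|\le|Z-\Pi Z^e|+\sqrt h\,|Z|^2$. This proves the lemma.
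\end{proof}

\section*{Appendix B: Collapse for Allen--Cahn Type Equations}

\begin{proof}[Proof of Lemma \ref{le:post}]
Put
\[
m_n=\delta Y_{t_n}-h\big(f(Y_n^\pi)-f(Y_{t_n})\big),\qquad r_n=\int_{t_n}^{t_{n+1}}\big(f(Y_t)-f(Y_{t_n})\big)dt .
\]
Then $\delta Y_{t_{n+1}}-r_n=m_n+\int_{t_n}^{t_{n+1}}\delta Z\cdot dW$. Assumption \ref{as:reac} gives $|m_n|\ge(1-Kh)|\delta Y_{t_n}|$. Square, condition on $\F_{t_n}$ and use Young's inequality. This yields, with values in $[0,\infty]$,
\[
(1-Kh)^2\E|\delta Y_{t_n}|^2+\E\int_{t_n}^{t_{n+1}}|\delta Z|^2dt\le(1+h)\E|\delta Y_{t_{n+1}}|^2+(1+h^{-1})\E r_n^2 .
\]
Since $Y$ is bounded, \eqref{rho} gives $h^{-1}\sum_n\E r_n^2\le Ch$. Also $\|\delta Y_T\|_2\le\ell_2+C\sqrt h$. The backward Gronwall inequality and a summation over $n$ finish the proof.
\end{proof}

\begin{lemma}[Superexponential escape]\label{le:escape}
Let $\psi$ be positive and nondecreasing on $[y_0,\infty)$, with $\int^\infty dy/\psi<\infty$. For each $\delta>0$ there is $y_\delta\ge y_0$ with the following property. For every $\omega>0$ and all sufficiently large $N$, every sequence with $x_0\ge y_\delta$ and $x_{k+1}\ge x_k+h\psi(x_k)$ satisfies $x_k\ge e^{\omega N}$ whenever $kh\ge\delta$.
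\end{lemma}

\begin{proof}
The numbers $a_j=2^j/\psi(2^j)$ are summable, because $a_j\le2\int_{2^{j-1}}^{2^j}dy/\psi$ for large $j$. Choose $J\ge0$ with $2^J\ge y_0$ and $\sum_{j\ge J}a_j\le\delta/4$, and put $y_\delta=2^J$. Given $\omega$, choose $\eta\in(0,\frac12)$ such that $\omega T/\log\frac1{2\eta}\le\delta/4$.

The shell $[2^j,2^{j+1})$ contains at most $1+a_j/h$ terms of the sequence. Call it slow if $a_j\ge\eta h$, and fast otherwise. By dominated convergence,
\[
h\cdot\#\{\text{slow shells}\}\le\eta^{-1}\sum_{j\ge J}\min(a_j,\eta h)\to0 .
\]
So the slow shells contain at most $\delta/(4h)+o(1/h)$ terms in total.

If $x_k$ lies in a fast shell, then $x_{k+1}\ge h2^j/a_j\ge x_k/(2\eta)$. At most $1+\omega N/\log\frac1{2\eta}\le1+\delta/(4h)$ such terms lie below $e^{\omega N}$. For large $N$, fewer than $\delta/h$ terms altogether lie below $e^{\omega N}$. The sequence is increasing, so the claim follows.
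\end{proof}

\begin{proof}[Proof of Theorem \ref{th:collapse}]
After replacing $(f,g)$ by $(-f(-\,\cdot),-g)$ if necessary, the first integral in \eqref{osgood} is finite. On $[0,\infty)$ the function $v(y)=1+2K+2Ky-f(y)$ is nondecreasing and is at least $1+|f(y)|$. Thus $\int^\infty dy/v<\infty$, and monotonicity gives $v(y)/y\to\infty$. Consequently $-f\ge\psi:=v/2$ on some interval $[y_0,\infty)$, and Lemma \ref{le:escape} applies to $\psi$.

In Steps 1--3 we consider an arbitrary sequence of controls, indexed by $N\to\infty$, with bounded loss. Constants may depend on that bound.

\emph{Step 1: moment bounds.} Lemma \ref{le:post} gives $\max_n\|Y_n^\pi\|_2+\|\hZ\|_{H^2}\le C$. Since
\[
1+|\E_nY_{n+1}^\pi|=1+|Y_n^\pi-hf(Y_n^\pi)|\ge(1-Kh)(1+|Y_n^\pi|),
\]
the sequence $(1-Kh)^{-n}(1+|Y_n^\pi|)$ is a submartingale. By Doob's inequality, the event $\Omega_L=\{\max_n|Y_n^\pi|\le L\}$ satisfies $\PP(\Omega_L^c)\le C/L^2$.

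\emph{Step 2: the control vanishes away from $T$.} Fix $\delta\in(0,T)$, and let $m$ be the largest index with $t_m\le T-\delta$. Fix $L,\varepsilon>0$, and for $n<m$ put
\[
B_n=\{|Y_n^\pi|\le L,\ |Z_n^\pi|\ge\varepsilon\}.
\]
On $B_n$ and for large $N$, the conditional law of $Y_{n+1}^\pi$ given $\F_{t_n}$ is Gaussian, with mean at least $-L-1$ and variance at least $\varepsilon^2h$. Hence $Y_{n+1}^\pi\ge y_\delta$ with conditional probability at least $e^{-cN}$, where $c$ does not depend on $n$ or $N$.

At each later step, the event $Z_k^\pi\cdot\Delta W_k\ge0$ has conditional probability at least $\frac12$. If all these events occur, then $Y_{k+1}^\pi\ge Y_k^\pi+h\psi(Y_k^\pi)$ for all $k>n$. Lemma \ref{le:escape}, with $2\omega=c+2$, gives
\[
C\ge\E|Y_N^\pi|^2\ge\PP(B_n)\,e^{-cN}\,2^{-N}e^{(c+2)N}\ge\PP(B_n)\,e^N .
\]
So $\PP(\bigcup_{n<m}B_n)\to0$, and $\limsup_N\PP(\max_{n<m}|Z_n^\pi|\ge\varepsilon)\le C/L^2$. As $L$ is arbitrary, $\max_{n<m}|Z_n^\pi|\to0$ in probability.

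Put $M_n=\int_0^{t_n}\hZ\cdot dW$ and $M^*=\max_{n\le m}|M_n|$. The quadratic variation $\int_0^{t_m}|\hZ|^2dt$ tends to zero in probability, and hence so does $M^*$. Since $M^*$ is bounded in $L^2$, we get $\E M^*\to0$.

\emph{Step 3: decorrelation.} We claim that
\begin{equation}\label{weak}
\E[\eta Y_N^\pi]\to0\qquad\text{for every }\eta\in L^2(\F_T)\text{ with }\E\eta=0 .
\end{equation}
By density and Step 1, we may assume that $|\eta|\le1$ and that $\eta$ is $\F_s$-measurable for some $s<T$. Take $\delta<T-s$ and $m$ as in Step 2, so that $t_m\ge s$ for large $N$. Take $L\ge1$ so large that $\PP(\Omega_L)\ge\frac12$.

Let $f_L$ be $f$ composed with the projection onto $[-L,L]$. Define the deterministic sequence $\bar y_0=\theta_0$, $\bar y_{n+1}=\bar y_n-hf_L(\bar y_n)$. On $\Omega_L$, Gronwall's inequality gives $|Y_m^\pi-\bar y_m|\le C_LM^*$. In particular $|\bar y_m|\le L+1$ for large $N$.

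The variable $V=Y_N^\pi-\bar y_m-(M_N-M_m)$ satisfies $\E[\eta Y_N^\pi]=\E[\eta V]$. On $\Omega_L$ we have $|V|\le C_L(M^*+\delta+h)$. On the complement,
\[
\E[|V|\one_{\Omega_L^c}]\le C\,\PP(\Omega_L^c)^{1/2}+(L+1)\PP(\Omega_L^c)\le C/L .
\]
Thus $\limsup_N|\E[\eta Y_N^\pi]|\le C_L\delta+C/L$. Letting $\delta\to0$ and then $L\to\infty$ proves \eqref{weak}.

\emph{Step 4: conclusion.} Put $a=\E g(X_T)$. By (F1) and \eqref{weak} with $\eta=g(X_T)-a$, every sequence with bounded loss satisfies
\begin{equation}\label{split}
\ell_2^2=\Var g(X_T)+\E|Y_N^\pi-a|^2+o(1).
\end{equation}
For $Kh<1$, the map $y\mapsto y-hf(y)$ is a bijection of $\R$. So some control with $\hZ\equiv0$ has $Y_N^\pi=a$, and its value of $\ell_2^2$ tends to $\Var g(X_T)$. Together with \eqref{split}, this identifies the limit of the infimum.

For asymptotic minimizers, \eqref{split} now gives $\E|Y_N^\pi-a|^2\to0$. Apply Lemma \ref{le:post} to the same controls with the constant terminal function $a$. The exact solution of that problem is $(S_{T-t}(a),0)$. Hence $\theta_0\to S_T(a)$ and $\|\hZ\|_{H^2}\to0$.
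\end{proof}

\section*{Appendix C: A Priori Estimates of the Loss}

Let $\tau$ and $A$ be given by \eqref{tau}. Up to $\tau$ the plain and cutoff schemes coincide. If $|\theta_0|\ge R$, then $\tau=0$. Otherwise $|\hY|\le R$ and $|\delta Y|\le2R$ on $[0,\tau]$. For $t<\tau$ we have
\begin{equation}\label{err}
d\,\delta Y_t=-(\Delta_t^1+\Delta_t^2)\,dt+\delta Z_t\cdot dW_t ,
\end{equation}
where
\[
\Delta_t^1=f(\ut,X^\pi_\ut,\hY_\ut,\hZ_t)-f(\ut,X^\pi_\ut,\hY_\ut,Z_t),\qquad
\Delta_t^2=f(\ut,X^\pi_\ut,\hY_\ut,Z_t)-f(t,X_t,Y_t,Z_t).
\]
By Assumption \ref{as:gen},
\begin{equation}\label{D12}
|\Delta_t^1|\le K(1+|Z_t|+|\hZ_t|)|\delta Z_t|,\qquad|\Delta_t^2|\le C(|\delta Y_\ut|+\rho_t).
\end{equation}

\begin{lemma}\label{le:before}
Under Assumptions \ref{as:data} and \ref{as:gen}, both schemes satisfy, for every $p\ge2$,
\[
\|\delta Y_\tau\|_p+\PP(A)^{1/p}+\|\one_{A^c}\zeta\|_p\le C(\sqrt h+d_p).
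\]
\end{lemma}

\begin{proof}
Assume $d_p<\infty$. Put $Q=\int_0^T|\delta Z|^2dt$ and
\[
\eta=|\delta Y_0|+\sup_t\Big|\int_0^t\delta Z\cdot dW\Big|+\int_0^T\big((1+|Z|)|\delta Z|+\rho\big)dt .
\]
By BDG, (F2) and \eqref{rho}, $\|\eta\|_p\le C(\sqrt h+d_p)$. From \eqref{err}, \eqref{D12} and Gronwall's inequality we get, pathwise, $\sup_{t\le\tau}|\delta Y_t|\le C(\eta+Q)$. The left side is also at most $2R+|\delta Y_0|$. Use the first bound when $Q\le1$ and the second when $Q>1$. This gives $|\delta Y_\tau|\le C(\eta+\sqrt Q)$, which bounds the first term. On $A$ we have $|\delta Y_\tau|\ge1$, which bounds the second. On $A^c$ we have $\zeta=\delta Y_\tau+g(X_T)-g(X_N^\pi)$, which bounds the third.
\end{proof}

In the next two proofs, put $M^\sharp=\sup_{t\ge\tau}|\int_\tau^t\hZ\cdot dW|$.

\begin{proof}[Proof of Theorem \ref{th:main}(iv)]
It remains to estimate $\zeta$ on $A$. Let $k<N$ be the last index with $t_{k+1}>\tau$ and $|Y_k^\pi|\le R+1$. If there is none, $\hY$ has no drift after $\tau$. Otherwise $|\hY_{t_k\vee\tau}|\le R+1+|\hY_\tau|$. The drift after $t_k\vee\tau$ then comes from step $k$ alone, and is at most $Ch(1+|Z_k^\pi|^2)$. In both cases,
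\[
\one_A|\zeta|\le C\one_A+C|\delta Y_\tau|+C\max_n(h|Z_n^\pi|^2-1)^++2M^\sharp .
\]
By BDG and (F2),
\[
\|M^\sharp\|_p\le C\|\delta Z\|_{H^p}+C\|\one_{(\tau,T]}Z\|_{H^p}\le Cd_p+C\,\PP(A)^{1/p}.
\]
Lemma \ref{le:before} completes the estimate. The assertion about $(Y_0,Z^*)$ follows from Lemma \ref{le:target}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:slow}]
Take $R>B$ satisfying \eqref{R}. Choose $r_0$ such that the integral in \eqref{slow} exceeds $T$ for all $r\ge r_0$. On $A$, let $t_k\le\tau<t_{k+1}$ and put $\Xi=r_0+R+T\varphi(R)+M^\sharp$. For $n>k$,
\[
|Y_n^\pi|\le v_n:=\Xi+\sum_{k<j<n}h\varphi(|Y_j^\pi|).
\]
Since $\varphi$ is nondecreasing, $v_{n+1}-v_n\le h\varphi(v_n)$, and so $\int_{v_n}^{v_{n+1}}dy/\varphi\le h$. Summing gives $\int_\Xi^{v_N}dy/\varphi\le T$. Hence $|Y_N^\pi|\le v_N\le\exp\sqrt\Xi$.

The exponential bound in (F2) now gives $\E_\tau\zeta^2\le C_B$ on $A$. Thus $\E[\one_A\zeta^2]\le C_B\PP(A)$, and Lemma \ref{le:before} proves the estimate. The remaining assertions follow from Lemmas \ref{le:target} and \ref{le:post}.
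\end{proof}

\section*{Appendix D: A Posteriori Estimates for the Cutoff Scheme}

We need a convex function of quadratic growth whose gain under a Gaussian step outweighs a drift proportional to the variance. The variance is unrestricted because the control is unrestricted. Let $G$ be a standard normal variable.

\begin{lemma}[Gaussian step]\label{le:gauss}
Let $\gamma\ge1$, $r>0$ and $\lambda=4\gamma$. There is an even $C^2$ function $\Phi$, equal to $\cosh(\lambda y)$ on $[-r,r]$ and satisfying $\lambda^2\le\Phi''\le C$, such that
\begin{equation}\label{gauss}
\E\,\Phi(m+sG)\ge\Phi(y)+s^2
\end{equation}
for $s\ge0$ in each of the following cases:
\[
\text{(a)}\ \ |m|\ge|y|;\qquad\qquad\text{(b)}\ \ |y|\le r\ \text{ and }\ |m|\ge|y|-\gamma s^2 .
\]
\end{lemma}

\begin{proof}
For $L>r$, define $\Phi$ by $\Phi(0)=1$, $\Phi'(0)=0$ and $\Phi''(y)=\lambda^2\cosh(\lambda\min(|y|,L))$. The function $H(m,s)=\E\Phi(m+sG)$ is even and convex in $m$, so it is nondecreasing in $|m|$. Since $\Phi''\ge2$, the function $H(m,s)-s^2$ is nondecreasing in $s$. This proves (a).

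In (b), the same monotonicity lets us assume that $m=(|y|-\gamma s^2)^+$ and that $s\le s_0:=\sqrt{r/\gamma}$, because $m=0$ for all $s\ge s_0$. Then
\[
\E\cosh(\lambda(m+sG))=e^{\lambda^2s^2/2}\cosh(\lambda m)\ge e^{(\lambda^2/2-\lambda\gamma)s^2}\cosh(\lambda y)\ge\Phi(y)+4s^2 .
\]
Replacing $\cosh(\lambda\,\cdot)$ by $\Phi$ lowers the left side by at most
\[
\E\big[e^{\lambda(r+s_0|G|)}\one_{\{s|G|>L-r\}}\big]\le\frac{s^2}{(L-r)^2}\,\E\big[G^2e^{\lambda(r+s_0|G|)}\big].
\]
For large $L$ this is at most $s^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:exit}]
Assume $\ell_p<\infty$ and $Kh\le\frac12$. Put
\[
w_n=e^{2Kt_n},\qquad w=w_N,\qquad a=2Kw,\qquad U_n=w_nY_n^\pi,\qquad s_n^2=h|Z_n^\pi|^2 .
\]
Take $\Phi$ from Lemma \ref{le:gauss} with $\gamma=2K$ and $r=w(R+1)$. Then $\lambda=8K$ and $1+y^2\le\Phi(y)\le C(1+y^2)$.

\emph{Step 1: a submartingale.} Assumption \ref{as:gen} gives
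\begin{equation}\label{fz}
|f(t,x,y,z)-f(t,x,y,0)|\le K+2K|z|^2 .
\end{equation}
Together with the sign condition on $f(t,x,y,0)$, this yields
\[
|Y_n^\pi-h\chi(Y_n^\pi)f_n|\ge(1-Kh)|Y_n^\pi|-2Kh-2Ks_n^2 .
\]
Note that $w_{n+1}(1-Kh)\ge w_n$. Given $\F_{t_n}$, the variable $U_{n+1}$ is therefore Gaussian, with standard deviation $s=w_{n+1}s_n$ and with a mean $m$ satisfying $|m|\ge|U_n|-ah-\gamma s^2$.

If $|Y_n^\pi|\le R+1$, apply case (b) of \eqref{gauss} with $y=(|U_n|-ah)^+$, and use $\Phi(y)\ge e^{-\lambda ah}\Phi(U_n)$. If $|Y_n^\pi|>R+1$, there is no drift, so $|m|\ge|U_n|$ and case (a) applies. In both cases,
\[
\E_n\Phi(U_{n+1})\ge e^{-\lambda ah}\Phi(U_n)+s_n^2 .
\]
Iterating, we obtain
\[
\Phi(U_n)+\E_n\sum_{k\ge n}s_k^2\le e^{\lambda aT}\,\E_n\Phi(U_N).
\]
Since $|Y_N^\pi|\le K+|\zeta|$, separating the cases $|\zeta|\le1$ and $|\zeta|>1$ gives $\Phi(U_N)\le e^{\lambda w(K+1)}+C\zeta^2$. By \eqref{R}, $aT+w(K+1)\le R-2$. Hence, for all $n\le N$,
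\begin{equation}\label{sub}
\Phi(U_n)+\E_n\sum_{k\ge n}s_k^2\le e^{\lambda(R-2)}+C\,\E_n\zeta^2 .
\end{equation}

\emph{Step 2: the cost of an exit.} We claim that
\begin{equation}\label{cost}
1+\E_\tau\int_\tau^T|\hZ|^2dt\le C\,\E_\tau\zeta^2\qquad\text{on }A .
\end{equation}
Observe that $\Phi(R-1)\ge e^{\lambda(R-2)}+1$. If $|\theta_0|\ge R$, the claim follows from \eqref{sub} with $n=0$.

Otherwise, work on the event $\{t_n\le\tau<t_{n+1}\}$, where $|\hY_\tau|=R$ and $|Y_n^\pi|\le R$. Given $\F_\tau$, the variable $Y_{n+1}^\pi$ is Gaussian with variance $\bar s^2=(t_{n+1}-\tau)|Z_n^\pi|^2$. By \eqref{fz}, for small $h$ its mean has modulus at least $R-1-2K\bar s^2$. Case (b) of \eqref{gauss}, with $y=R-1$, gives
\[
\E_\tau\Phi(U_{n+1})\ge\Phi(R-1)+\bar s^2 .
\]
Take $\E_\tau$ in \eqref{sub} at index $n+1$ and subtract $e^{\lambda(R-2)}$. This proves \eqref{cost}.

\emph{Step 3: passage to $L^p$.} By \eqref{cost}, $\one_A\le C\,\E_\tau|\zeta|^p$, so $\PP(A)\le C\ell_p^p$. By \eqref{sub} and the boundedness of $Y$, we have $|\delta Y_{t_n}|^2\le C(1+\E_n\zeta^2)$. Hence $\|\one_A\delta Y_{t_n}\|_p\le C\ell_p$.

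The part of $\int_\tau^T|\hZ|^2dt$ that comes from the step containing $\tau$ is $\F_\tau$-measurable. By \eqref{cost} it is at most $C\,\E_\tau\zeta^2$. The rest equals $\sum_ka_k$, where $a_k=\one_{\{\tau<t_k\}}s_k^2$. On $A$, apply \eqref{sub} at the first index $k\ge n$ with $t_k>\tau$. This gives
\[
\E_n\sum_{k\ge n}a_k\le C\,\E_n[\one_A+\zeta^2].
\]
By (F3) with $q=p/2$, we conclude that $\|\one_{(\tau,T]}\hZ\|_{H^p}\le C\ell_p$. Finally, $\|\one_{(\tau,T]}Z\|_{H^p}\le C\,\PP(A)^{1/p}$ by (F2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)--(iii)]
If $|\theta_0|\ge R$, then $\tau=0$ and Lemma \ref{le:exit} proves all three parts. Assume $|\theta_0|<R$. By Lemma \ref{le:exit},
\begin{equation}\label{reduce}
e_p\le e_p^\tau+C\ell_p,\qquad e_p^\tau:=\sup_t\|\delta Y_{t\wedge\tau}\|_p+\|\one_{[0,\tau]}\delta Z\|_{H^p}.
\end{equation}
Lemma \ref{le:tools}(b), applied to $\hY_{t\wedge\tau}$, gives $\|\one_{[0,\tau]}\hZ\|_{\BMO}\le C$, uniformly in $N$ and in the control. Put
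\[
r_t=\one_{\{t<\tau\}}\big(\rho_t+|\hY_t-\hY_\ut|\big).
\]
Lemma \ref{le:tools}(a), (F2) and \eqref{rho} give $\|r\|_{H^p}\le C\sqrt h$ for every $p\ge2$. By \eqref{D12}, $|\Delta_t^2|\le C(|\delta Y_t|+r_t)$ for $t<\tau$. At the terminal time $\tau$,
\begin{equation}\label{term}
|\delta Y_\tau|\le2R\,\one_A+\one_{A^c}|\zeta|+K|X_T-X_N^\pi| .
\end{equation}
So $\|\delta Y_\tau\|_p\le C(\sqrt h+\ell_p)$ by Lemma \ref{le:exit}.

\emph{Part (i).} Apply Lemma \ref{le:tools}(c) to $\delta Y_{t\wedge\tau}$, with $\beta=K(1+|Z|+|\hZ|)\one_{[0,\tau]}$. It provides an exponent $p_0$, independent of $N$ and of the control, such that
\begin{equation}\label{stopped}
e_p^\tau\le C\big(\sqrt h+\|\delta Y_\tau\|_p\big)\qquad\text{for }p\ge p_0 .
\end{equation}
Together with \eqref{reduce} and \eqref{term}, this proves (i).

\emph{Part (ii).} It suffices to prove \eqref{stopped} for $p=2$. In both cases we can write
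\[
\Delta^1=-\kappa Z\cdot\delta Z+\Delta',\qquad|\Delta'|\le C(|\delta Z|+|\delta Z|^2).
\]
If $\sigma$ is bounded, then $Z$ is bounded by Lemma \ref{le:target}, and we take $\kappa=0$. If $f=f^0-\frac\kappa2|z|^2$, then $\Delta'=-\frac\kappa2|\delta Z|^2$.

Let $D$ be the stochastic exponential of $-\kappa\int Z\cdot dW$. In the first case $D=1$. In the second case, \eqref{fbsde} gives
\[
D_t=\exp\Big(-\kappa(Y_t-Y_0)-\kappa\int_0^tf^0(s,X_s,Y_s)\,ds\Big).
\]
Thus $C^{-1}\le D\le C$. Under $d\mathbb Q=D_T\,d\PP$, the process $W^{\mathbb Q}=W+\kappa\int Z\,dt$ is a Brownian motion. For $t<\tau$,
\[
d\,\delta Y=-(\Delta'+\Delta^2)\,dt+\delta Z\cdot dW^{\mathbb Q},\qquad|\Delta'+\Delta^2|\le C_1\big(|\delta Y|+|\delta Z|+|\delta Z|^2+r\big).
\]
Let $\Psi(y)=\cosh((2C_1+2)y)-1$. Then $\frac12\Psi''-C_1|\Psi'|\ge2$. For $|y|\le2R$ we also have $y^2\le\Psi(y)\le Cy^2$ and $|\Psi'(y)|\le C|y|$. By It\^o's formula and Young's inequality, the $\mathbb Q$-drift of $\Psi(\delta Y)$ before $\tau$ is at least
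\[
2|\delta Z|^2-C|\delta Y|\big(|\delta Y|+|\delta Z|+r\big)\ge|\delta Z|^2-\Lambda\Psi(\delta Y)-r^2
\]
for a constant $\Lambda$. Apply It\^o's formula to $e^{\Lambda t}\Psi(\delta Y_t)$ between $t\wedge\tau$ and $\tau$. The stochastic integral is a square-integrable $\mathbb Q$-martingale, so
\[
\E^{\mathbb Q}\Big[|\delta Y_{t\wedge\tau}|^2+\int_{t\wedge\tau}^\tau|\delta Z|^2ds\Big]\le C\,\E^{\mathbb Q}\Big[|\delta Y_\tau|^2+\int_0^Tr^2ds\Big].
\]
Since $D_T$ is bounded above and below, this is \eqref{stopped} for $p=2$.

\emph{Part (iii).} On $A^c$ we have $|\zeta|\le2R$. By \eqref{term} and Lemma \ref{le:exit} with $p=2$,
\[
\E|\delta Y_\tau|^{p_0}\le C\big(\ell_2^2+h^{p_0/2}\big).
\]
Hence $e_2^\tau\le e_{p_0}^\tau\le C(\sqrt h+\ell_2^{2/p_0})$ by \eqref{stopped}. Inequality \eqref{reduce} with $p=2$ completes the proof.
\end{proof}

\end{document}
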